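\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\di}{\mathrm{di}}

\title{Higher order asymptotics for the maximal MSE\\
of the sample median by a convexity argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expansion, due to \citet{Ru10}, of the maximal
mean squared error (MSE) of the sample median on shrinking gross error
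neighborhoods. After a transformation to the uniform distribution, the squared
error may be replaced by a convex polynomial. For this loss, one-sided
contamination is exactly least favorable, and all coefficients of the expansion
follow from two moments of the median of an uncontaminated uniform sample.
No computer algebra is needed. The argument also gives a rate for the remainder
and the best constant in the condition for a contamination to attain the
maximum, and it corrects an interchange of left and right in the original
statement.
\end{abstract}

\section{Motivation/introduction}

\subsection{A computer-assisted expansion as starting point}

Let each of $n$ observations be replaced by an arbitrary value with probability
$r/\sqrt n$, and discard the samples in which the proportion of replacements
exceeds some $\ve<1/2$. For odd $n$, Theorem~3.2 of \citet{Ru10} states that
\begin{equation}\label{first}
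\sup n\,\MSE(\Med_n)=\frac1{4f_0^2}
\Big(1+r^2+\frac r{\sqrt n}\,a_1+\frac1n\,a_2\Big)+o(1/n),
\end{equation}
where $f_0$ is the ideal density at the median and $a_1,a_2$ are explicit.
It also states that one-sided contamination at a distance of order
$\sqrt{\log(n)/n}$ suffices to attain this value.

The original proof, the only one known to us, works with the density of the
median given the number of outliers and their position relative to the argument.
It distinguishes four regions of integration, applies Stirling's formula,
expands the integrand about a moving mode, and integrates against normal and
binomial laws. The expansions are delegated to a \texttt{MAPLE} script.

\subsection{Description of the main result and discussion}

We prove both assertions by hand. The simplification comes from finding the
worst contamination \emph{before} expanding the risk.

On the scale $w=2F(x)-1$, the squared error agrees to the required order with a
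polynomial of degree four. Adding a multiple of $w^6$ does not affect
\eqref{first} and makes this polynomial convex. Convexity then shows that all
outliers should be put at the same end of $[-1,1]$. Under this contamination,
the median is distributed as a truncated affine function of the median $V$ of an
uncontaminated uniform sample. Hence $a_1$ and $a_2$ can be read off from
$\E V^2$ and $\E V^4$.

One point of the original statement needs correction. The worse side is the one
towards which the ideal density \emph{decreases}, whereas \citet{Ru10} names the
opposite side; see Remark~\ref{remmain}(b).

Several ingredients are classical. In the ideal model, moments of order
statistics were expanded by way of the uniform distribution by \citet{DJ54} and,
for the median, by \citet{CH55}. For moments of central order statistics under
weak tail conditions, see \citet{Bi67}. That one-sided contamination maximizes
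the asymptotic bias of the median goes back to \citet{Hu64}. The convexity in
the rank used in Lemma~\ref{worst} is an instance of convexity preservation as
studied by \citet{Ka68} and \citet{vZ68}. Enclosing the contaminated median
between two order statistics of the clean observations is standard as well;
recent uses are in \citet[App.~B]{IKMS26} and \citet[Sec.~10.4]{Ha26}. On its
own, this enclosure lets the outliers depend on the clean sample, which already
overestimates the leading term of \eqref{first}. We use it for remainder terms.
None of these works is needed to check the proof.

\subsection{Setup}

The model and the notation are those of \citet{Ru10}; the shrinking
neighborhoods are those of \citet{Ri94}. By equivariance we take the true
location to be $0$. The ideal distribution function $F$ is continuous with
$F(0)=1/2$, and near $0$ it has a density satisfying
\begin{equation}\label{taylor}
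f(x)=f_0+f_1x+\tfrac12f_2x^2+O(|x|^{2+\delta_0}),\qquad f_0>0,
\end{equation}
for some $\delta_0>0$. Without loss, $\delta_0\le1$. For some $\delta>0$ we
further assume
\begin{equation}\label{moment}
\mu:=\int|x|^\delta\,F(dx)<\infty .
\end{equation}
Fix $r\ge0$ and put $p=r/\sqrt n$. Throughout, $n=2m+1$ is odd and so large that
$p\le1/2$. We observe
\begin{equation}\label{model}
X_i=(1-U_i)X_i^{\id}+U_iX_i^{\di},\qquad i=1,\dots,n .
\end{equation}
Here the vectors $U$, $X^{\id}$, $X^{\di}$ are independent, the $U_i$ are
i.i.d.\ $\mathrm{Bin}(1,p)$, the $X_i^{\id}$ are i.i.d.\ $F$, and $X^{\di}$ has
an arbitrary law $H_n$ on $\R^n$. Observations with $U_i=1$ are called
\emph{outliers}, the others \emph{clean}. We write $K=\sum U_i$, and $\Med_n$
for the median of $X_1,\dots,X_n$.

\subsection{Organization of the paper}

Section~\ref{modif} defines the thinned out neighborhoods. Section~\ref{main}
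states the theorem and a complement on its sharpness, and
Section~\ref{illus} gives two examples. The proofs are in
Appendix~\ref{proofs}.

\section{Modification of the shrinking neighborhood setup}\label{modif}

On $\{K>m\}$ the outliers can move the median anywhere, so for $r>0$ the
maximal MSE in model \eqref{model} is infinite. Following \citet{Ru10}, we fix
$0<\ve<1/2$ and let $\tilde{\mathcal Q}_n(r,\ve)$ consist of the conditional
laws
\begin{equation}\label{nbd}
G^{(n)}=\mathcal L(X_1,\dots,X_n\mid D),\qquad D=\{K\le\ve n\},
\end{equation}
as $H_n$ varies. Thus $\MSE(\Med_n,G^{(n)})=\E[\Med_n^2\mid D]$. (Formula~(2.3)
of that paper is written with a $\limsup$; the restriction for each $n$ in
\eqref{nbd} is the one used in its proof.)

For $k_1>1$ we have $\E k_1^K\le e^{np(k_1-1)}$, so by Markov's inequality
$P(K>k_1r\sqrt n)$ is at most $\exp\{-r\sqrt n\,(k_1\log k_1-k_1+1)\}$.
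The last bracket is positive, and $K=0$ if $r=0$. Hence
\begin{equation}\label{chernoff}
P(K>k_1r\sqrt n)=O(n^{-3}),\qquad\text{and in particular}\quad
P(D)=1-O(n^{-3}).
\end{equation}

\section{Higher order asymptotics for the MSE of the sample median}\label{main}

The following notion is taken from \citet[Def.~3.1]{Ru10}.

\begin{Def}\label{conc}
The sequence $(H_n)$ is \emph{$\kappa_n$-concentrated right of $c_n$ up to
$o(1/n)$} if
\[
P(X_i^{\di}>c_n\text{ for all }i\in I_n)=1-o(1/n)
\]
whenever $I_n\subset\{1,\dots,n\}$ and $|I_n|\le\kappa_n$. Concentration
\emph{left} of $c_n$ is defined with $X_i^{\di}\le c_n$ instead.
\end{Def}

\subsection{Main theorem}

\begin{Thm}\label{thm}
Assume \eqref{taylor} and \eqref{moment}, and let $r\ge0$ and $0<\ve<1/2$.

\noindent{\rm(a)} As $n\to\infty$ through odd values,
\begin{equation}\label{exp}
\sup_{G^{(n)}\in\tilde{\mathcal Q}_n(r,\ve)}n\,\MSE(\Med_n,G^{(n)})
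=\frac1{4f_0^2}\Big(1+r^2+\frac r{\sqrt n}\,a_1+\frac1n\,a_2\Big)
+O(n^{-1-\delta_0/2}),
\end{equation}
where
\begin{align*}
a_1&=2(1+r^2)+\frac{3+r^2}2\,\frac{|f_1|}{f_0^2},\\
a_2&=-2+3r^2+3r^4+\frac{3r^2(3+r^2)}2\,\frac{|f_1|}{f_0^2}
+(3+6r^2+r^4)\Big(\frac{5f_1^2}{16f_0^4}-\frac{f_2}{12f_0^3}\Big).
\end{align*}
{\rm(b)} Let $k_1>1$ and $k_2>1/\sqrt2$, and put
$\kappa_n=\lceil k_1r\sqrt n\,\rceil$ and $c_n=(k_2/f_0)\sqrt{\log(n)/n}$.
Consider the conditions
\begin{align}
&(H_n)\text{ is $\kappa_n$-concentrated left of $-c_n$ up to }o(1/n),
\label{left}\\
&(H_n)\text{ is $\kappa_n$-concentrated right of $c_n$ up to }o(1/n).
\label{right}
\end{align}
Under \eqref{left} {\rm[}under \eqref{right}{\rm]}, $n\,\MSE(\Med_n,G^{(n)})$
equals, up to $o(1/n)$, the right side of \eqref{exp} with $|f_1|$ replaced by
$f_1$ {\rm[}by $-f_1${\rm]}. In particular, the maximal MSE is attained up to
$o(n^{-2})$ under \eqref{left} if $f_1\ge0$, and under \eqref{right} if
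$f_1\le0$.
\end{Thm}

\begin{Rem}\label{remmain}
(a) \citet[Thm.~3.2]{Ru10} has remainder $o(1/n)$ in (a) and requires
$k_2>\sqrt{5/2}$ in (b). It also assumes finite Fisher information of location.
This implies that $F$ has a density \citep[Ch.~4, Thm.~4.2]{Hu81}; we only use
that $F$ is continuous.

(b) The original statement assigns \eqref{left} to $f_1<0$ and \eqref{right} to
$f_1>0$. By Theorem~\ref{thm}(b), such contaminations miss the maximal MSE by
\[
\frac{r(3+r^2)|f_1|}{4f_0^4}\,n^{-3/2}+O(n^{-2}).
\]
So for $r>0$ the two cases have to be interchanged. The coefficients $a_1,a_2$
and the case $f_1=0$ are not affected.

(c) Like the original theorem, Theorem~\ref{thm} concerns odd $n$. We do not
treat the separate propositions of \citet{Ru10} on even $n$.
\end{Rem}

\subsection{Ramifications}

The constant $1/\sqrt2$ in Theorem~\ref{thm}(b) cannot be lowered.

\begin{Prop}\label{sharp}
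Assume \eqref{taylor} and \eqref{moment}. Let $r>0$ and $0<k_2<1/\sqrt2$, and
let $G_\flat^{(n)}\in\tilde{\mathcal Q}_n(r,\ve)$ be obtained by putting all
outliers at $c_n=(k_2/f_0)\sqrt{\log(n)/n}$, or all at $-c_n$. Then
\[
n^2\Big(\sup_{G^{(n)}}\MSE(\Med_n,G^{(n)})-\MSE(\Med_n,G_\flat^{(n)})\Big)
\to\infty .
\]
\end{Prop}

\section{Illustration of the results}\label{illus}

For $F=\mathcal N(0,1)$ we have $f_1=0$ and $f_2/f_0^3=-2\pi$. Both sides are
least favorable, and for $r=0$ the expansion reads
$\frac\pi2\{1+(\frac\pi2-2)/n\}$.

The choice of side can be seen in the exponential law with median $0$, that is,
$F(x)=1-e^{-x}/2$ for $x\ge-\log2$. Here $f_0=f_2=1/2$ and $f_1=-1/2$. With
$w=2F(x)-1$, the squared error is
\[
x^2=\log^2(1-w)=w^2+w^3+\tfrac{11}{12}w^4+\cdots,
\]
in agreement with \eqref{ab} below. Distant outliers on the right and on the
left give mirror image laws for the median on the $w$-scale. A displacement by
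$w>0$ costs more than one by $-w$, so the right side is worse, and $f_1$ is
negative.

\appendix
\section{Proofs}\label{proofs}

\subsection{Outline of the proof of Theorem~\ref{thm}}

Put $T=2F-1$ and $Y_i=T(X_i)$. The clean $Y_i$ are uniform on $[-1,1]$. As $T$
is nondecreasing,
\[
W:=T(\Med_n)
\]
is the median of the $Y_i$. Let $W_+$ [$W_-$] be the median obtained when every
outlying $Y_i$ is replaced by $+1$ [$-1$]. Then
\begin{equation}\label{sandwich}
W_-\le W\le W_+,\qquad |W|\le S:=\max(|W_-|,|W_+|).
\end{equation}
The variables $W_\pm$ and $S$ depend on $(U,X^{\id})$ only. Given $U$, the
variables $W_-$ and $-W_+$ have the same law.

Lemma~\ref{law} gives the law of $W_+$. Lemma~\ref{loss} replaces the squared
error by a convex polynomial $\ell(W)$, and Lemma~\ref{worst} shows that for
$f_1\le0$ the worst case is $W_+$. It then remains to compute $\E\ell(W_+)$.

Probabilities and expectations refer to \eqref{model}; conditioning on $D$ is
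always displayed. The constants $C$ depend neither on $n$ nor on $H_n$.

\subsection{The law of the median in ideal and contaminated situation}

Let $V$ be the median of $n$ independent uniform variables $\xi_i$ on $[-1,1]$.
Its density is proportional to $(1-v^2)^m$. So $V$ is symmetric,
$V^2\sim\mathrm{Beta}(1/2,m+1)$, and
\begin{equation}\label{Vmom}
\E V^{2j}=\frac{1\cdot3\cdots(2j-1)}{(n+2)(n+4)\cdots(n+2j)} .
\end{equation}

\begin{Lem}\label{law}
$W_+$ has the law of $\min(Z,1)$, where $Z=(V+p)/(1-p)$. For every $q>0$, both
$\E|Z|^q$ and $\E S^q$ are $O(n^{-q/2})$.
\end{Lem}

\begin{proof}
$W_+$ is the median of $n$ independent variables, each uniform on $[-1,1]$ with
probability $1-p$ and equal to $1$ otherwise. This is the law of
$\min\{(\xi_i+p)/(1-p),1\}$, and the median commutes with nondecreasing maps.
The moment bounds follow from \eqref{Vmom}, $p=O(n^{-1/2})$ and
$\E S^q\le2\E|Z|^q$.
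\end{proof}

\subsection{Auxiliary results}

Define
\begin{equation}\label{ab}
\ell(w)=w^2+\alpha w^3+\beta w^4+\gamma w^6,\qquad
\alpha=-\frac{f_1}{2f_0^2},\qquad
\beta=\frac{5f_1^2}{16f_0^4}-\frac{f_2}{12f_0^3},
\end{equation}
where $\gamma\ge0$ is fixed so large that $\ell$ is convex on $[-1,1]$. This is
possible because in $\ell''(w)=(2+6\alpha w+12\beta w^2)+30\gamma w^4$ the
bracket is positive near $0$ and bounded on $[-1,1]$. Since
$\ell(0)=\ell'(0)=0$, the function $\ell$ decreases on $[-1,0]$ and increases on
$[0,1]$, and $0\le\ell(w)\le Cw^2$ there.

\begin{Lem}\label{loss}
Uniformly in $H_n$,
\[
4f_0^2\,\MSE(\Med_n,G^{(n)})=\E\ell(W)+O(n^{-2-\delta_0/2}).
\]
\end{Lem}

\begin{proof}
Write $y=2f_0x$, $w=T(x)$, $b=f_1/(4f_0^2)$ and $c=f_2/(24f_0^3)$, so that
$\alpha=-2b$ and $\beta=5b^2-2c$. Integration of \eqref{taylor} gives
$w=y+by^2+cy^3+O(|y|^{3+\delta_0})$ near $0$. Hence, up to
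$O(|y|^{4+\delta_0})$,
\[
w^2=y^2+2by^3+(b^2+2c)y^4,\qquad w^3=y^3+3by^4,\qquad w^4=y^4,
\]
and therefore $\ell(w)=y^2+O(|w|^{4+\delta_0})$. Outside any neighborhood of
$0$, $|T|$ is bounded away from $0$. Thus
\begin{equation}\label{global}
|4f_0^2x^2-\ell(T(x))|\le C(1+x^2)\,|T(x)|^{4+\delta_0}
\qquad\text{for all }x\in\R .
\end{equation}

Next let $\eta=1/2-\ve$ and $\tau=(2^{1/\eta}\mu)^{1/\delta}$. On $D$, the
inequality $|\Med_n|>t$ forces $|X_i^{\id}|>t$ for at least $m+1-K\ge\eta n$
indices. There are at most $2^n$ sets of indices, so \eqref{moment} and Markov's
inequality give
\[
P(\{|\Med_n|>t\}\cap D)\le2^n(\mu t^{-\delta})^{\eta n}
=(\tau/t)^{\delta\eta n},\qquad t\ge\tau .
\]
Consequently $\E[\Med_n^4\,\I_D]\le5\tau^4$ once $\delta\eta n\ge5$. By
\eqref{global}, \eqref{sandwich}, the Cauchy--Schwarz inequality and
Lemma~\ref{law},
\[
\E\big[\,|4f_0^2\Med_n^2-\ell(W)|\,\I_D\big]
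\le C\,(\E S^{8+2\delta_0})^{1/2}=O(n^{-2-\delta_0/2}).
\]
The claim follows, since $\ell(W)$ is bounded and $P(D)=1-O(n^{-3})$.
\end{proof}

\begin{Lem}\label{worst}
If $\alpha\ge0$, then $\E[\ell(W)\,\I_D]\le\E[\ell(W_+)\,\I_D]$ for every $H_n$.
\end{Lem}

\begin{proof}
Condition on $U$ and $X^{\di}$, with $K=k\le m$. The clean $Y_i$ are still
independent and uniform. Let $Y_{(1)}<\dots<Y_{(n-k)}$ be their order
statistics, so that $W_-=Y_{(m+1-k)}$ and $W_+=Y_{(m+1)}$. Put
$e_i=\E\ell(Y_{(i)})$.

Move the outliers with $Y_i>0$ to $+1$, and the remaining ones, say $j$ in
number, to $-1$. The median becomes $Y_{(m+1-j)}$. If $W>0$, none of the
entries $\ge W$ has decreased, so the median has not decreased. Likewise, if
$W<0$, it has not increased. Hence $\ell(W)\le\ell(Y_{(m+1-j)})$, which is also
true for $W=0$. As $j$ is fixed by the conditioning, $\E\ell(W)\le e_{m+1-j}$.

The joint density of the order statistics is constant, so given its two
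neighbors, $Y_{(i)}$ is uniform between them. Convexity of $\ell$ therefore
gives $2e_i\le e_{i-1}+e_{i+1}$ for $1<i<n-k$. A convex sequence is maximal at
an endpoint, whence $e_{m+1-j}\le\max(e_{m+1-k},e_{m+1})$. Finally, $W_+$ and
$W_-$ have the same even moments and $W_+\ge W_-$, so
\[
e_{m+1}-e_{m+1-k}=\alpha\E(W_+^3-W_-^3)\ge0 .
\]
Thus $\E\ell(W)\le\E\ell(W_+)$ conditionally. Now integrate over
$D\subset\{K\le m\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}(a)}

We first compute $\E\ell(W_+)$, for either sign of $\alpha$. Since $|Z|\le3$ and
$P(Z>1)\le\E Z^6=O(n^{-3})$, Lemma~\ref{law} gives
\[
\E\ell(W_+)=\E Z^2+\alpha\E Z^3+\beta\E Z^4+O(n^{-3}).
\]
By \eqref{Vmom} and $np^2=r^2$, we have, up to $O(n^{-3/2})$,
\begin{align*}
n\E Z^2&=\frac1{(1-p)^2}\Big(\frac n{n+2}+r^2\Big)
=(1+r^2)(1+2p+3p^2)-\frac2n,\\
n\E Z^3&=\frac p{(1-p)^3}\Big(\frac{3n}{n+2}+r^2\Big)
=(3+r^2)(p+3p^2),\\
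n\E Z^4&=\frac1{(1-p)^4}\Big(\frac{3n}{(n+2)(n+4)}+\frac{6r^2}{n+2}
+\frac{r^4}n\Big)=\frac{3+6r^2+r^4}n .
\end{align*}
Therefore
\begin{equation}\label{plus}
\begin{split}
n\E\ell(W_+)={}&1+r^2+\frac r{\sqrt n}\big\{2(1+r^2)+\alpha(3+r^2)\big\}\\
&+\frac1n\big\{-2+3r^2+3r^4+3\alpha r^2(3+r^2)+\beta(3+6r^2+r^4)\big\}
+O(n^{-3/2}).
\end{split}
\end{equation}

The reflection $x\mapsto-x$ changes the sign of $f_1$ and preserves $f_0$, $f_2$
and the maximal MSE. So we may assume $f_1\le0$, that is,
$\alpha=|f_1|/(2f_0^2)$. The braces in \eqref{plus} are then $a_1$ and $a_2$.
By Lemma~\ref{worst} and \eqref{chernoff},
\[
\sup\nolimits_{H_n}\E\ell(W)\le\E\ell(W_+)+O(n^{-3}).
\]
Conversely, put all outliers at $x$ and let $x\to\infty$ for fixed $n$. Then
$W\to W_+$, and by bounded convergence
\begin{equation}\label{lower}
\sup\nolimits_{H_n}\E\ell(W)\ge\E\ell(W_+).
\end{equation}
Lemma~\ref{loss} and \eqref{plus} now yield \eqref{exp}.\qed

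\subsection{Proof of Theorem~\ref{thm}(b)}

Assume \eqref{right}. Applying Definition~\ref{conc} to a maximizing set for
each $n$, we get
\[
\theta_n:=\max_{|I|\le\kappa_n}P(X_i^{\di}<c_n\text{ for some }i\in I)=o(1/n).
\]
Only this is used below, so case \eqref{left} follows by reflection. In view of
Lemma~\ref{loss} and \eqref{plus}, it suffices to show
$\E|\ell(W)-\ell(W_+)|=o(n^{-2})$.

Put $u_n=T(c_n)=(2k_2+o(1))\sqrt{\log(n)/n}$ and
\[
A=\{K\le\kappa_n\text{ and some outlier has }X_i<c_n\},\qquad
B=\{K>\kappa_n\}\cup\{W_+>u_n\}.
\]
Outside $A\cup B$, all outliers have $Y_i\ge u_n$. Truncating both samples at
$u_n$ then shows $\min(W,u_n)=\min(W_+,u_n)$, and as $W\le W_+\le u_n$, we get
$W=W_+$. Hence
\[
|\ell(W)-\ell(W_+)|\le CS^2(\I_A+\I_B).
\]
By independence, $P(A\mid U,X^{\id})\le\theta_n$, so
$\E[S^2\I_A]\le\theta_n\E S^2=o(n^{-2})$.

For $B$ we use the inequality
$P(\mathrm{Bin}(n,q)\ge n(q+t))\le e^{-2nt^2}$, $t>0$, of \citet{Ho63}. For
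$0<v<1$ it gives
$P(V>v)=P(\mathrm{Bin}(n,\frac{1-v}2)>\frac n2)\le e^{-nv^2/2}$. By
Lemma~\ref{law},
\[
P(W_+>u_n)\le P\big(V>(1-p)u_n-p\big)\le n^{-2k_2^2+o(1)} .
\]
As $2k_2^2>1$, this and \eqref{chernoff} show $P(B)=O(n^{-\lambda})$ for some
$\lambda>1$. Choose $s\in(1/\lambda,1)$. By H\"older's inequality and
Lemma~\ref{law},
\[
\E[S^2\I_B]\le(\E S^{2/(1-s)})^{1-s}P(B)^s=O(n^{-1-\lambda s})=o(n^{-2}).
\]
This completes the proof of Theorem~\ref{thm}.\qed

\subsection{Proof of Proposition~\ref{sharp}}

By reflection, we may let the outliers lie at $c_n$. With $u_n=T(c_n)$, we then
have $\min(W,u_n)=\min(W_+,u_n)$ and $\max(W,u_n)=\max(W_-,u_n)$. Hence, by
Lemma~\ref{law},
\begin{align*}
\E\ell(W_+)-\E\ell(W)
&=\int_{u_n}^1\ell'(t)\,\{P(W_+>t)-P(W_->t)\}\,dt\\
&=\int_{u_n}^1\ell'(t)\,P\big(|V-(1-p)t|\le p\big)\,dt .
\end{align*}
The integrand is nonnegative, and we keep only $u_n\le t\le u_n+n^{-1/2}$. There
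$\ell'(t)\ge n^{-1/2}$ for large $n$. Since
$\int_{-1}^1(1-v^2)^m\,dv\le\int e^{-mv^2}dv$, the density of $V$ is at least
$\sqrt{m/\pi}\,(1-v^2)^m$. It is integrated over an interval of length
$2r/\sqrt n$ on which $v=(2k_2+o(1))\sqrt{\log(n)/n}$, so the probability is at
least $n^{-2k_2^2+o(1)}$, uniformly in these $t$. The integral is thus at least
$n^{-1-2k_2^2+o(1)}$. As $2k_2^2<1$, the claim follows from Lemma~\ref{loss} and
\eqref{lower}, which holds for either sign of $\alpha$.\qed

\begin{thebibliography}{99}\small

\bibitem[Bickel(1967)]{Bi67}
Bickel, P.J. (1967). Some contributions to the theory of order statistics.
\emph{Proc.\ Fifth Berkeley Symp.\ Math.\ Statist.\ Probab.}~1, 575--591.

\bibitem[Chu and Hotelling(1955)]{CH55}
Chu, J.T. and Hotelling, H. (1955). The moments of the sample median.
\emph{Ann.\ Math.\ Statist.}~26, 593--606.

\bibitem[David and Johnson(1954)]{DJ54}
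David, F.N. and Johnson, N.L. (1954). Statistical treatment of censored data.
Part~I. Fundamental formulae. \emph{Biometrika}~41, 228--240.

\bibitem[Hammami(2026)]{Ha26}
Hammami, A. (2026). Minimax robust mean estimation under anisotropic Gaussian
noise and star-shaped constraints. arXiv:2612.01712.

\bibitem[Hoeffding(1963)]{Ho63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J.\ Amer.\ Statist.\ Assoc.}~58, 13--30.

\bibitem[Huber(1964)]{Hu64}
Huber, P.J. (1964). Robust estimation of a location parameter.
\emph{Ann.\ Math.\ Statist.}~35, 73--101.

\bibitem[Huber(1981)]{Hu81}
Huber, P.J. (1981). \emph{Robust Statistics}. Wiley, New York.

\bibitem[Iverson et~al.(2026)]{IKMS26}
Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical
estimators with bounded empirical sensitivity. arXiv:2605.21860.

\bibitem[Karlin(1968)]{Ka68}
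Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

\bibitem[Rieder(1994)]{Ri94}
Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer, New York.

\bibitem[Ruckdeschel(2010)]{Ru10}
Ruckdeschel, P. (2010). Higher order asymptotics for the MSE of the sample
median on shrinking neighborhoods. arXiv:1006.0045.

\bibitem[van Zwet(1968)]{vZ68}
van Zwet, W.R. (1968). On convexity preserving families of probability
distributions. \emph{Statistica Neerlandica}~22, 23--32.

\end{thebibliography}
\end{document}
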